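# The Best Khinchin Constants for Chebyshev Chaotic and Lacunary Sums Are Gaussian beyond an Absolute Gap

Claude

*Autonomous unpublished manuscript*

**Abstract:** The analysis of Chebyshev chaotic measurement matrices compares the moments of weighted sums of samples with Gaussian moments, under the assumption that the samples are independent. For integer order $q$, sample distance $d$ and an arcsine-distributed initial value, such a sum is in fact a lacunary trigonometric sum with frequency ratio $q^d$. We prove that there is an absolute constant $\rho_0$, which we do not compute, with the following property. For every infinite sequence of positive integer frequencies with consecutive ratios at least $\rho_0$, the best lower constant in the Khinchin–Zygmund inequality for $1\le p<2$ and the best upper constant for $p>2$ are exactly Gaussian. For all even $p$, ratio 4 suffices, while some ratio above 3 does not. For Chebyshev samples and any real $p\ge3$, the Gaussian bound holds for all weights if and only if $q^d\ge4$.

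**Keywords:** compressed sensing; Chebyshev chaotic sequence; sample distance; lacunary series; Khinchin inequality

## 1. Introduction

Compressed sensing recovers a sparse vector $x\in\mathbb R^N$ from measurements $\Phi x\in\mathbb R^M$. Filling $\Phi$ with a chaotic orbit avoids storing a random matrix [1]. Yi, Cui, Miao and Wu [2] use the Chebyshev map of order 8 and keep every fifth iterate. Following Achlioptas [3], they bound the even moments of a weighted sum of samples by Gaussian moments and deduce concentration of $\|\Phi x\|_2^2$.

Their argument assumes independent samples. No sample distance provides this, since each sample determines the next. Their criterion for choosing $d$ factorizes pairwise moments only for exponents below $q^d$. We ask whether a fixed distance can nevertheless give the exact Gaussian comparison for all moments, and how small it can be.

**Definition 1.** Let $\theta$ be uniform on $[0,2\pi]$. A *$\rho$-lacunary sum* is a finite sum

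$$f=\sum_k a_kX_k,\qquad X_k=\sqrt2\cos(n_k\theta+\omega_k),\qquad \sum_k a_k^2=1,$$

where $a_k,\omega_k$ are real and the $n_k$ are positive integers with $n_{k+1}\ge\rho n_k$.

Let $G\sim N(0,1)$ and $m_p=E|G|^p$. The comparison in question is

$$E|f|^p\ge m_p\quad(1\le p<2),\qquad E|f|^p\le m_p\quad(p>2).\tag{1}$$

For $\rho>1$, Zygmund's inequality gives (1) up to constant factors [4]. By the Salem–Zygmund central limit theorem [5], no infinite lacunary sequence admits better constants than those in (1).

For independent variables the best constants are known. Haagerup [6] treated random signs. Sawa [7], König and Kwapień [8], Baernstein and Culverhouse [9], and König [10] treated uniform angles. A recent preprint [11] extends the Gaussian $L^1$ bound to independent unimodular variables whose first seven moments vanish.

For lacunary sums, Karagulyan's comparison with random signs [12] gives $E|f|^p\le2^{p/2}m_p$ for $p,\rho\ge2$. Aistleitner et al. [13,14] show that the moment generating function depends on the arithmetic of the frequencies. For equal weights they identify its logarithm near zero as Gaussian up to a cubic error. For one even exponent $p$, inequality (1) reduces to the independent case when $\rho\ge p+1$. That reduction needs a gap growing with $p$, and it does not apply to other exponents.

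The contributions of this paper are twofold:

- We prove (1) for all real $p\ge1$ under one absolute gap condition, with no arithmetic assumption (Theorem 2). To our knowledge, the exact constant at a fixed gap was not known for any non-even $p$.
- For Chebyshev samples and each $p\ge3$, we find the least sample distance at which (1) holds (Theorems 1 and 3).

Section 2 treats ratio 4 and the measurement matrix. Section 3 proves the main theorem, and Section 4 gives counterexamples for small gaps. The longer proofs are in the appendices.

## 2. Chebyshev Chaotic Sequence and Sample Distance

### 2.1. Chebyshev Samples as Lacunary Sums

Let $q\ge2$ be an integer and $x_{n+1}=\cos(q\arccos x_n)$. We take $x_0=\cos\theta$, which has the invariant arcsine law. Sampling at distance $d$ gives

$$z_k=\cos(Q^{k-1}\theta),\qquad Q=q^d.$$

Thus $\sqrt2\sum a_kz_k$ is a $Q$-lacunary sum whenever $\sum a_k^2=1$.

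Throughout, $\beta=\sum a_k^4$, and $C$ denotes an absolute constant that may change between occurrences.

**Lemma 1.** *Let $r\ge1$ be an integer and $\rho\ge r+1$. If the $P_k$ are trigonometric polynomials of degree at most $r$, then $E\prod_kP_k(n_k\theta)=\prod_k\widehat P_k(0)$.*

**Proof.** We have $r\sum_{j<k}n_j<rn_k/(\rho-1)\le n_k$. Hence an integer relation $\sum l_kn_k=0$ with all $|l_k|\le r$ is trivial. Expanding the product gives the claim. □

### 2.2. Moment Bounds at Ratio Four

**Theorem 1.** *Let $f$ be a 4-lacunary sum.*

*(a) For all real $s$ and all integers $j\ge1$,*

$$Ee^{sf}\le e^{s^2/2},\qquad Ef^{2j}\le m_{2j}\Big(1-\tfrac1{15}\min\Big\{1,\tbinom j2\beta\Big\}\Big).\tag{2}$$

*(b) If each $n_k$ divides $n_{k+1}$, then $E|f|^p\le m_p$ for every real $p\ge3$. This applies to Chebyshev samples with $q^d\ge4$.*

**Proof.** See Appendix A.

### 2.3. Consequence for the Measurement Matrix

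The concentration bound that [2] derives from independence now holds for the actual orbit.

**Corollary 1.** *Let $q^d\ge4$, and fill $\Phi\in\mathbb R^{M\times N}$ with $\sqrt{2/M}\,z_k$, $1\le k\le MN$, in any fixed order. For a unit vector $x$ and $0<\delta<1$,*

$$P\big(|\|\Phi x\|_2^2-1|\ge\delta\big)\le2\exp\Big[-\frac M2\Big(\frac{\delta^2}2-\frac{\delta^3}3\Big)\Big].$$

**Proof.** Write $f_i=\sqrt M(\Phi x)_i=\sum_jx_jX_{ij}$ and let $0<\alpha<1/2$. With independent standard Gaussians $G_i$, inequality (2) gives

$$Ee^{\alpha\sum f_i^2}=Ee^{\sqrt{2\alpha}\sum G_if_i}\le Ee^{\alpha\sum G_i^2}=(1-2\alpha)^{-M/2}.$$

Next, expand the bound $e^{-\alpha f_i^2}\le1-\alpha f_i^2+\alpha^2f_i^4/2$ and replace each $X_{ij}^4$ by its upper bound $2X_{ij}^2$. The result is positive, has degree at most 3 in each variable, and has mean at most $1-\alpha+3\alpha^2/2$. By Lemma 1,

$$Ee^{-\alpha\sum f_i^2}\le(1-\alpha+3\alpha^2/2)^M.$$

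These are the two inputs to the Chernoff calculation in [3], which gives the claim with $\alpha=\delta/(2+2\delta)$. □

## 3. Best Constants for All Exponents

### 3.1. Main Result

**Theorem 2.** *There is an absolute constant $\rho_0$ such that every $\rho_0$-lacunary sum satisfies (1), with strict inequality, for every real $p\ge1$, $p\ne2$.*

The complex version follows by applying the theorem to $\sqrt2\,\mathrm{Re}(e^{i\omega}\sum c_ke^{in_k\theta})$ and averaging over $\omega$. This replaces $m_p$ by $\Gamma(1+p/2)$. In particular, for ratios at least $\rho_0$,

$$E\Big|\sum c_ke^{in_k\theta}\Big|\ge\frac{\sqrt\pi}2\Big(\sum|c_k|^2\Big)^{1/2},$$

which is Sawa's constant for independent angles.

### 3.2. Moment Analysis

When all coefficients are small, the margin in (1) is only of order $\beta$. The error caused by dependence must stay below this margin as $\beta\to0$ with $\rho$ fixed. The next three lemmas provide that control.

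**Lemma 2.** *Let $\rho\ge6$, $z\in\mathbb C$ and $u=\beta|z|^4$. Then $R(z)=Ee^{zf}-e^{z^2/2}(1-\beta z^4/16)$ satisfies*

$$|R(z)|\le Ce^{(\mathrm{Re}\,z)^2/2}\min\{u,u^{3/2}\}.$$

**Proof.** See Appendix B.

**Lemma 3.** *For each $A\ge1$ there is $\rho(A)$ such that, if $\rho\ge\rho(A)$,*

$$|Ee^{itf}|\le\exp\big(-t^2/(200A^2)\big)\qquad\text{for }|t|\le A\beta^{-1/2}.$$

**Proof.** See Appendix C.

**Lemma 4.** *There are absolute constants $\rho_1$ and $\beta_1\in(0,1]$ such that, if $\rho\ge\rho_1$, $p\ge1$ and $\beta p^2\le\beta_1$,*

$$\Big|\frac{E|f|^p}{m_p}-1+\frac{\beta p(p-2)}{16}\Big|\le\frac{\beta p|p-2|}{32}.$$

**Proof.** See Appendix D.

We also need a strict form of the independent inequalities of [7–10]. Related stability estimates appear in [11,15].

**Lemma 5.** *Let $S=\sigma G+\sqrt2\sum_{k\ge1}a_k\cos\theta_k$, where $G$ and the uniform angles $\theta_k$ are independent. Suppose that $a_1\ge a_2\ge\dots\ge0$, $a_1>0$ and $\sigma^2+\sum a_k^2=1$. Then $E|S|^p<m_p$ for $p>2$. Moreover, for some $c=c(S)>0$,*

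$$E|S|^p\ge m_p+c(2-p)\qquad(1\le p\le2).$$

**Proof.** See Appendix E.

**Proof of Theorem 2.** Suppose that the strict inequality fails for $\rho_\nu$-lacunary sums $f_\nu$ and exponents $p_\nu\ne2$, where $\rho_\nu\to\infty$. Lemma 4 forces $\beta(f_\nu)p_\nu^2>\beta_1$ for large $\nu$. After passing to a subsequence, there are two possibilities.

First, suppose that $p_\nu\to\infty$. Write $p_\nu=2j+2\lambda$ with $j$ an integer and $0\le\lambda<1$. Eventually $\binom j2\beta(f_\nu)\ge\beta_1/10$. Hölder's inequality, (2) and Stirling's formula give

$$E|f_\nu|^{p_\nu}\le\Big(1-\frac{\beta_1}{150}\Big)m_{2j}^{1-\lambda}m_{2j+2}^{\lambda}=\Big(1-\frac{\beta_1}{150}\Big)(1+o(1))\,m_{p_\nu}.$$

This is a contradiction.

Second, suppose that $p_\nu\to p<\infty$. Then $\beta(f_\nu)$ is bounded away from zero. Absorb signs into the phases, list the coefficients in decreasing order, and pass to a subsequence along which the $k$th coefficient converges to $a_k$ for every $k$. Since $\beta$ is at most the largest squared coefficient, $a_1>0$. Define $S$ as in Lemma 5, with $\sigma^2=1-\sum a_k^2$.

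Let $S_\nu$ have the coefficients of $f_\nu$ and independent angles. Its coefficients beyond the $K$th are at most $K^{-1/2}$, so the central limit theorem for these tails gives $S_\nu\to S$ in law. All the variables $f_\nu,S_\nu,S$ have moment generating functions at most $e^{s^2/2}$. By Lemma 1, $f_\nu$ and $S_\nu$ have equal moments of integer order up to $\rho_\nu-1$. The method of moments therefore gives $f_\nu\to S$ in law.

Put $k_p(x)=(|x|^p-x^2)/(2-p)$ and $k_2(x)=-x^2\ln|x|$. This function is jointly continuous in $(p,x)$ and has polynomial growth for bounded $p$. The assumed failure says that $Ek_{p_\nu}(f_\nu)\le Ek_{p_\nu}(G)$. Uniform integrability gives $Ek_p(S)\le Ek_p(G)$.

Lemma 5 gives $Ek_p(S)>Ek_p(G)$, including at $p=2$ by taking the limit from the left. This contradiction completes the proof. □

## 4. Lower Bounds and Discussion

**Theorem 3.**

*(a) If $q^d\in\{2,3\}$, then for every $p\ge1$, $p\ne2$, some normalized weighted sum of Chebyshev samples violates (1).*

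*(b) For some $\rho>3$ and some even $p$, a $\rho$-lacunary sum violates (1).*

**Proof.** Let $B(\theta)=\sqrt{2/5}\sum_{k=0}^4\cos Q^k\theta$. All mixed moments of its terms are nonnegative, and the paired terms contribute $2.7$ to $EB^4$.

For $Q=3$, the moments $EX_k^3X_{k+1}=1/2$ add $0.32$. For $Q=2$, the moments $EX_k^2X_{k+1}X_{k+2}=1/2$ add $0.72$. Hence $EB^4>3$ in both cases.

**Case 1.** Ratios 2 and 3.

For $n\ge5$, let $G_n=\sqrt{2/n}\sum_{k=1}^n\cos Q^{nk}\theta$. Apply Lemma 1 to the frequencies $1,Q^n,Q^{2n},\dots$. It shows that $(B,G_n)$ converges, in joint moments and hence in law, to $(B,G)$ with $G$ independent of $B$.

Let $H_i$ be the monic Hermite polynomials. The recursion $m_{p+2}=(p+1)m_p$ gives

$$E|G|^pH_4(G)=p(p-2)m_p.\tag{3}$$

By Mehler's formula,

$$\begin{aligned}E\big|\varepsilon B+\sqrt{1-\varepsilon^2}\,G\big|^p&=\sum_{i\ge0}\frac{\varepsilon^i}{i!}\,EH_i(B)\,E|G|^pH_i(G)\\&=m_p\Big(1+\frac{\varepsilon^4}{24}(EB^4-3)\,p(p-2)+O_p(\varepsilon^6)\Big).\end{aligned}$$

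For small $\varepsilon>0$ and then large $n$, the sum $\varepsilon B+\sqrt{1-\varepsilon^2}\,G_n$ violates (1).

**Case 2.** Ratios slightly above 3.

Take $Q=3$. Since $B$ is symmetric and $EB^4>3$, there are $s,\eta>0$ with $Ee^{sB}=e^{s^2/2+2\eta}$. Put $B_\ell(\theta)=\sum_{i=0}^{\ell-1}B(3^{5i}\theta)$. The Fourier coefficients of $e^{sB}$ are nonnegative, so $Ee^{sB_\ell}\ge(Ee^{sB})^\ell$.

For $j\ge1$, define

$$n_k=\frac{3^{j+k}-1}2\quad(0\le k<5\ell),\qquad F=\sqrt{2/5}\sum_k\cos n_k\theta.$$

Since $n_{k+1}=3n_k+1$, this finite sequence is $\rho$-lacunary for some $\rho>3$.

Condition on $\theta\le4\pi3^{-j}$, an event of probability $2\cdot3^{-j}$. Then $\psi=3^j\theta/2$ is uniform on $[0,2\pi]$ and $n_k\theta=3^k\psi-\theta/2$. We can thus fix $j$, independently of $\ell$, so that $|F-B_\ell(\psi)|\le\eta\ell/s$ on this event. For large $\ell$,

$$E\cosh(sF)\ge3^{-j}e^{\ell(s^2/2+\eta)}>e^{\ell s^2/2}.$$

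Hence some even moment of $F/\sqrt\ell$ exceeds the Gaussian moment. □

For each $p\ge3$, the least sample distance giving (1) for all weights is therefore $d=1$ when $q\ge4$, and $d=2$ when $q=2,3$. For the order $q=8$ used in [2], neither these moment bounds nor Corollary 1 requires discarding any iterate.

The necessity statement concerns sums that may contain consecutive samples. With the column-wise filling of [2], these include the entries of $\Phi^Ty$. A single row of that matrix has the larger ratio $Q^M$.

## 5. Conclusions

Beyond an absolute gap, lacunary trigonometric sums have the same best Khinchin constants as sums with independent angles, for all $p\ge1$ at once. For Chebyshev samples and $p\ge3$, the exact condition is $q^d\ge4$. For general frequencies and all even exponents, the critical ratio lies in $(3,4]$.

Our proof of Theorem 2 uses compactness and gives no numerical value of $\rho_0$. It remains open whether $\rho_0=4$ is admissible, and we make no claim for $p<1$.

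## Appendix A

**Proof of Theorem 1.** We use the classical interpolation method for extremal moment problems [16] in several variables. Let the $Y_k$ be independent, with values $-\sqrt2,0,\sqrt2$ and probabilities $1/4,1/2,1/4$. Both $X_k$ and $Y_k$ have first three moments $0,1,0$.

(a) Let $\mathcal C$ consist of the smooth functions $F$ with $F^{(4i)}\ge0$ for all $i\ge1$. For $F\in\mathcal C$, let $I(s,x)$ be the cubic Hermite interpolant of $x\mapsto F(s+ax)$ at $-\sqrt2,0,0,\sqrt2$. The Hermite–Genocchi remainder formula gives

$$I(s,x)=F(s+ax)+a^4x^2(2-x^2)\int F^{(4)}(s+ay)\,d\nu_x(y),$$

where $\nu_x$ is a compactly supported positive measure independent of $s$. For $|x|\le\sqrt2$, it follows that $I(s,x)\ge F(s+ax)$ and $I(\cdot,x)\in\mathcal C$.

We may therefore interpolate $F(\sum a_kx_k)$ in one variable after another, and no step decreases it on the cube $|x_k|\le\sqrt2$. The final polynomial $P$ has degree at most 3 in each variable. It agrees with $F(\sum a_kx_k)$ when all $x_k\in\{0,\pm\sqrt2\}$. By Lemma 1,

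$$EF(f)\le EP(X)=EP(Y)=EF\Big(\sum a_kY_k\Big).$$

Taking $F(x)=e^{sx}$ gives $Ee^{sf}\le\prod\cosh^2(sa_k/\sqrt2)\le e^{s^2/2}$.

Now take $F(x)=x^{2j}$ with $j\ge2$, the case $j=1$ being trivial. The ratios $w_i=EY_1^{2i}/m_{2i}$ satisfy $w_0=w_1=1$ and $w_i\le2/3$ for $i\ge2$.

Draw $j$ independent indices with probabilities $a_k^2$. Let $N_k$ count the occurrences of $k$, and let $Z$ count the coinciding pairs. The multinomial expansion gives

$$\frac{E(\sum a_kY_k)^{2j}}{m_{2j}}=E\prod_kw_{N_k}\le1-\tfrac13P(Z>0).$$

Put $\mu=EZ=\binom j2\beta$. Since $\sum a_k^6\le\beta^{3/2}$,

$$EZ^2\le\mu+j(j-1)(j-2)\sum a_k^6+\mu^2\le\mu+(2\mu)^{3/2}+\mu^2.$$

Thus $P(Z>0)\ge\mu^2/EZ^2\ge\min\{1,\mu\}/5$, which proves (2).

(b) The angle $n_{k+1}\theta$ modulo $2\pi$ determines $X_{k+1},X_{k+2},\dots$. Given this angle, $n_k\theta$ is uniform on $n_{k+1}/n_k\ge4$ equally spaced points. Hence $X_k$ has conditional moments $0,1,0$. For the last variable no conditioning is needed.

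For $p\ge3$, the second derivative of $|x|^p$ is convex. Its fourth divided differences are thus nonnegative, and the cubic interpolant is again a majorant. Replacing $X_1,X_2,\dots$ successively by $Y_1,Y_2,\dots$ cannot decrease the $p$th absolute moment. Each $Y_k$ is the sum of two independent signs divided by $\sqrt2$, so the sharp Khinchin inequality [6] gives $E|\sum a_kY_k|^p\le m_p$. □

## Appendix B

**Proof of Lemma 2.** For $u\ge1$, inequality (2) gives $|R(z)|\le e^{(\mathrm{Re}\,z)^2/2}(2+u/16)$, which suffices.

Let $u\le1$ and $w_k=a_kz$. Then $|w_k|\le1$ and $\sum|w_k|^6\le u^{3/2}$. If $P$ is the Taylor polynomial of degree 5 of the exponential, then pointwise

$$\prod_kP(w_kX_k)=\prod_ke^{w_kX_k}\big(1+O(|w_k|^6)\big)=e^{zf}\big(1+O(u^{3/2})\big).$$

By Lemma 1 and $EX_k^4=3/2$, the left side has expectation

$$\begin{aligned}\prod_k\Big(1+\frac{w_k^2}2+\frac{w_k^4}{16}\Big)&=\prod_ke^{w_k^2/2}\Big(1-\frac{w_k^4}{16}+O(|w_k|^6)\Big)\\&=e^{z^2/2}\Big(1-\frac{\beta z^4}{16}+O(u^{3/2})\Big).\end{aligned}$$

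Both $E|e^{zf}|$ and $|e^{z^2/2}|$ are at most $e^{(\mathrm{Re}\,z)^2/2}$, and the claim follows. □

## Appendix C

**Proof of Lemma 3.** Put $x_k=\sqrt2|a_kt|$. As a function of $n_k\theta$, the factor $e^{ita_kX_k}$ has Fourier coefficients of modulus $|J_l(x_k)|$, where $J_l$ is the Bessel function. We use the standard facts

$$|J_l(x)|\le\frac{(x/2)^{|l|}}{|l|!},\qquad\sum_lJ_l(x)^2=1,\qquad|J_{-l}|=|J_l|.$$

Let $r\ge3$ be an integer, to be chosen, and let $\rho\ge r+1$. Call $\Psi$ *admissible for $x$* if there are a nonnegative trigonometric polynomial $P$ of degree at most $r$ and a sequence $v\ge0$ such that

$$|J_l(x)|\le\widehat P(l)+v(l)\ \text{ for all }l,\qquad\widehat P(0)+\|v\|_1\le\Psi.$$

Suppose that $\Psi_k$ is admissible for $x_k$, and let $V_k$ be the function with Fourier coefficients $v_k$. Then Lemma 1 gives

$$\begin{aligned}|Ee^{itf}|&\le\sum_{\sum l_kn_k=0}\ \prod_k(\widehat P_k+v_k)(l_k)=E\prod_k(P_k+V_k)(n_k\theta)\\&\le E\prod_k\big(P_k(n_k\theta)+\|v_k\|_1\big)\le\prod_k\Psi_k.\end{aligned}\tag{A1}$$

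Put $c=1/(200A^2)$ and $h(x)=c\,(x^4/(4A^2)-x^2)$. Choose $B\ge2A$ so that $h(x)\ge x$ for $x\ge B$. We show that $e^{h(x)}$ is admissible for every $x\ge0$.

- **$x\le1/2$.** Give $P$ the coefficients $|J_l(x)|$ for $|l|\le3$, and put the rest in $v$. Then $P\ge15/16-2(e^{1/4}-1)>0$. Also $J_0(x)+\|v\|_1\le1-x^2/4+x^4/64+x^4/100\le e^{-cx^2}$.
- **$1/2\le x\le B$.** Here $|J_0(x)|\le J_0(1/2)<0.94$, and $|J_l(x)|\le2^{-1/2}$ for $l\ne0$. Let $P$ be $0.96$ times the Fejér kernel of degree $r$, so that $\widehat P(l)\ge0.94$ for $|l|\le r/50$. Put the coefficients with $|l|>r/50$ in $v$. For $r$ large in terms of $B$, we have $\|v\|_1\le0.01$. Thus $0.97$ is admissible, and $0.97\le e^{-1/50}\le e^{h(x)}$.
- **$x\ge B$.** Take $P=0$ and $v(l)=|J_l(x)|$. Then $\|v\|_1\le2e^{x/2}-1\le e^x\le e^{h(x)}$.

Finally, $\sum x_k^2=2t^2$ and $\sum x_k^4=4\beta t^4\le4A^2t^2$. Hence $\sum h(x_k)\le-ct^2$, and (A1) proves the lemma. □

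## Appendix D

**Proof of Lemma 4.** Let $\kappa$ be the law of $f$ minus the signed measure with density $1-\beta H_4/16$ relative to the law of $G$. Then $\int e^{zx}d\kappa=R(z)$. By (3), we must prove

$$\Big|\int|x|^pd\kappa\Big|\le\frac{\beta p|p-2|}{32}\,m_p.\tag{A2}$$

**(1) $p\ge5$.** Use the Laplace inversion formula

$$x_+^p=\frac{\Gamma(p+1)}{2\pi}\int_{\mathbb R}e^{zx}z^{-p-1}dt,\qquad z=\sqrt p+it,$$

for $x$ and $-x$. Lemma 2 and $\min\{u,u^{3/2}\}\le u^{9/8}$ bound the left side of (A2) by

$$C\,\Gamma(p+1)\,e^{p/2}\beta^{9/8}p^{7/4-p/2}\int_{\mathbb R}(1+t^2/p)^{7/4-p/2}dt.$$

The integrand is at most $(1+t^2/5)^{-3/4}$. Stirling's formula gives $\Gamma(p+1)e^{p/2}p^{-p/2}\le C\sqrt p\,m_p$. The bound is therefore at most $C(\beta p^2)^{9/8}m_p$, which implies (A2) when $\beta p^2$ is small.

**(2) $1\le p\le5$.** Put $C_p=(2/\pi)\Gamma(p+1)\sin(\pi p/2)$. For non-even $p$ we have the standard formula

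$$|x|^p=-C_p\int_0^\infty\Big(\cos tx-\sum_{0\le2i<p}\frac{(-1)^i(tx)^{2i}}{(2i)!}\Big)\frac{dt}{t^{p+1}}.\tag{A3}$$

Since $R(z)=O(|z|^6)$ at zero, $\kappa$ annihilates polynomials of degree at most 5. Hence

$$\int|x|^pd\kappa=-C_p\int_0^\infty\mathrm{Re}\,R(it)\,t^{-p-1}dt.$$

For $p=2,4$ both sides vanish. As $|C_p|\le C|p-2|$, it suffices to make the last integral an arbitrarily small multiple of $\beta$, uniformly in $p$.

Fix $A\ge1$ and let $\rho\ge\max\{6,\rho(A)\}$. Put $\varphi(t)=Ee^{itf}$, $T_1=\beta^{-1/20}$ and $T=A\beta^{-1/2}$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to 0 on $[0,1/2]$ and to 1 on $[1,\infty)$. As $\beta\to0$, the following estimates hold uniformly in $f$ and $p$.

- The interval $[0,T_1]$ contributes at most $C\beta^{3/2}T_1^5=o(\beta)$, by Lemma 2.
- Beyond $T_1$, the Gaussian term of $R(it)$ contributes $o(\beta)$.
- Beyond $T_1$, the term $(1-\chi(t/T))\varphi(t)$ contributes $o(\beta)$, by Lemma 3.

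What remains is

$$\int_0^\infty\chi(t/T)\,\mathrm{Re}\,\varphi(t)\,\frac{dt}{t^{p+1}}=T^{-p}Ek(Tf),\qquad k(y)=\int_0^\infty\frac{\chi(t)\cos ty}{t^{p+1}}\,dt.$$

Two integrations by parts give $|k(y)|\le C/(1+y^2)$. Esseen's concentration inequality [17] states that

$$\sup_xP(|f-x|\le1/T)\le\frac CT\int_{-T}^T|\varphi(t)|\,dt.$$

By Lemma 2 on $[-T_1,T_1]$ and Lemma 3 elsewhere, this integral is bounded by an absolute constant once $\beta$ is small in terms of $A$. Summing over intervals of length $1/T$ gives $E|k(Tf)|\le C/T$.

The remaining term is thus at most $CT^{-p-1}\le C\beta/A^2$. Choose $A$ large and then $\beta_1$ small. □

## Appendix E

**Proof of Lemma 5.** Put $\lambda=p/2$. Let $\xi,\xi_k$ be independent and uniform on the unit circle, and let $W$ be an independent standard complex Gaussian, with $E|W|^2=1$. Set $Z=\sigma W+\sum a_k\xi_k$. By rotation invariance,

$$\frac{E|S|^p}{m_p}=\frac{E|Z|^p}{\Gamma(1+\lambda)}.$$

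Define $h(v)=E|1+\sqrt v\,\xi|^p$. Parseval's identity and scaling give

$$h(v)=\sum_{k\ge0}\binom\lambda k^2v^k\quad(v\le1),\qquad h(v)=v^\lambda h(1/v).\tag{A4}$$

**(1) $p>2$.** We use the convexity argument of [8,9]. By (A4), $h''>0$ on $(0,1)$. For $v>1$, termwise differentiation and Euler's transformation give

$$h''(v)=\lambda(\lambda-1)v^{\lambda-2}(1-1/v)^{2\lambda-1}\,{}_2F_1(1+\lambda,\lambda-1;1;1/v)>0.$$

Since $h$ is continuously differentiable, it is strictly convex. Jensen's inequality gives $E|z+a\xi|^p<E|z+aW|^p$ for all $z\in\mathbb C$ and $a>0$. Replace the $\xi_k$ successively by independent Gaussians. The first step is strict and the tails tend to zero in $L^p$, so $E|Z|^p<\Gamma(1+\lambda)$.

**(2) $1\le p<2$.** Put $g(t)=e^{-t^2/4}$. For a sum $Z$ of the above type with $E|Z|^2=v$, let $\varphi_Z$ be the characteristic function of $\mathrm{Re}\,Z$, and set

$$\Delta_p(Z)=\int_0^\infty(g^v-\varphi_Z)\,t^{-p-1}dt.$$

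By (A3), $E|\mathrm{Re}\,Z|^p$ exceeds the corresponding Gaussian moment by $C_p\Delta_p(Z)$. The ratio $C_p/(2-p)$ is bounded away from zero. In the first two cases below, it therefore suffices to bound $\Delta_p$ below by a positive number independent of $p$.

Let $j_0=2.40482\ldots$ be the first zero of $J_0$. We use the standard facts that $J_1(j_0)=0.51914\ldots$, that $J_0$ decreases on $[0,3.8]$, that $J_0(5/3)>0.41$, and that $|J_0|<0.41$ beyond $j_0$. The product formula for $J_0$ gives

$$0\le J_0(t)\le g(t)e^{-t^4/64}\qquad(0\le t\le j_0).\tag{A5}$$

The function $(2t+1/t)J_0^2-2J_0J_1+2tJ_1^2$ has derivative $-J_0^2/t^2$ and tends to $4/\pi$ at infinity. Hence

$$\int_0^\infty\frac{1-J_0^2}{t^2}dt=\frac4\pi,\qquad\int_{j_0}^\infty\frac{J_0^2}{t^2}dt=2j_0J_1(j_0)^2-\frac4\pi<0.0231.\tag{A6}$$

**Case $a_1^2\le1/2$.** As in [6], the weighted arithmetic–geometric mean inequality gives

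$$\Delta_p(Z)\ge\sum_{a_k>0}a_k^{2+p}D(a_k^{-2}),\qquad D(s)=\int_0^\infty(g^s-|J_0|^s)\,t^{-p-1}dt.$$

We split at a level, in the spirit of [18]. Put $b=5/3$ and $y=0.41$. We have $g\ge J_0\ge y$ on $[0,b]$, a nonnegative integrand on $[b,j_0]$, and $|J_0|\le y$ afterwards. Thus, for $s\ge2$,

$$D(s)\ge\frac s2\,y^{s-2}b^{1-p}\Big(\int_0^b\frac{g^2-J_0^2}{t^2}dt-\int_{j_0}^\infty\frac{J_0^2}{t^2}dt\Big).$$

The function $g^2$ is at least its Taylor polynomial of degree 10. Being a real characteristic function, $J_0^2$ is at most its Taylor polynomial of degree 8. The first integral is therefore at least

$$\frac{b^3}{96}-\frac{7b^5}{2880}+\frac{157b^7}{516096}-\frac{b^9}{34560}>0.0249.$$

Together with (A6), this settles the case.

If $a_1^2>1/2$, rescale so that $Z=\xi+U$, where $U$ is independent of $\xi$ and $\mu=E|U|^2<1$.

**Case $3/5\le\mu<1$.** Let $U'$ be an independent copy of $U$. Then $U+U'$ is Gaussian or falls under the previous case, so $\Delta_p(U+U')\ge0$. Since $2J_0\varphi_U\le J_0^2+\varphi_U^2$,

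$$2\Delta_p(Z)\ge\int_0^\infty\big(g^2-J_0^2-(g^\mu-g)^2\big)\frac{dt}{t^{p+1}}\ge\int_0^\infty w\,\frac{dt}{t^{p+1}},$$

where $w=2g^{8/5}-g^{6/5}-J_0^2$.

On $(0,j_0]$, inequality (A5) gives

$$w/g^2\ge1-e^{-t^4/32}-(e^{t^2/10}-1)^2.$$

The right side divided by $t^4$ is decreasing. At $j_0$ the right side exceeds $0.648-0.614$, so $w>0$ on this interval. From $j_0$ to $\sqrt{10\ln2}<2.64$, the function $w$ decreases, and from that point on it is negative.

Hence $w$ changes sign once, at some $t_*$. Using (A6) and $\int_0^\infty(1-g^v)t^{-2}dt=\sqrt{\pi v}/2$, we obtain

$$2\Delta_p(Z)\ge t_*^{1-p}\Big(\frac4\pi-\sqrt{\frac{8\pi}5}+\frac12\sqrt{\frac{6\pi}5}\Big)>0.002\,t_*^{1-p}.$$

**Case $\mu\le3/5$.** Put $\tau=1-\lambda\in(0,1/2]$. We claim that

$$h(v)\ge1+\lambda^2v-\tau v^3/54\qquad(v\ge0).\tag{A7}$$

For $v\le1$ this follows from (A4). For $v\ge1$, (A4) gives $h(v)\ge1+\lambda^2v-e(v)$, where $e(v)=1+\lambda^2v-v^\lambda-\lambda^2v^{\lambda-1}$. We have $e(1)=0$, $e'(1)=-\lambda\tau^2\le0$, and

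$$e''(v)=\lambda\tau v^{\lambda-3}\big(v-\lambda(2-\lambda)\big)\le\lambda\tau\,\frac{v-\lambda(2-\lambda)}{v^2}\le\frac\tau4.$$

Thus $e(v)\le\tau(v-1)^2/8\le\tau v^3/54$, proving (A7).

Part (1) gives $E|U|^6\le6\mu^3$. Therefore

$$E|Z|^p=Eh(|U|^2)\ge1+\lambda^2\mu-0.024\,\tau.$$

It remains to show that $F(\mu)=1+\lambda^2\mu-\Gamma(1+\lambda)(1+\mu)^\lambda$ is at least $0.025\,\tau$.

Let $\gamma$ be Euler's constant. Convexity gives $\ln\Gamma(\lambda)\ge\gamma\tau>\tau\ln1.6$. Hence $F'(\mu)=\lambda^2\big(1-\Gamma(\lambda)(1+\mu)^{-\tau}\big)<0$, and we may take $\mu=3/5$. Next,

$$\ln\Gamma(2-\tau)=-(1-\gamma)\tau+\sum_{k\ge2}\frac{\zeta(k)-1}k\tau^k\le-(1-\gamma)\tau+0.363\,\tau^2,$$

because the series divided by $\tau^2$ is increasing and is below $0.363$ at $\tau=1/2$. So $\Gamma(1+\lambda)1.6^\lambda\le1.6e^{-x}$ with $x=0.8927\tau-0.363\tau^2\ge0$. Using $e^{-x}\le1-x+x^2/2$ gives

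$$F(3/5)/\tau\ge0.228-0.8\,\tau(0.8927-0.363\tau)^2.$$

The subtracted term increases on $[0,1/2]$ and stays below $0.203$. Thus $F\ge0.025\,\tau$, which completes the proof. □
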